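# θ-MONOTONE OPERATORS, MINTY'S THEOREM AND SUBHARMONIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when the θ-monotone operators on a real Hilbert space of dimension at least two keep two basic properties of monotone operators: local θ-monotonicity on a convex domain is global, and Minty's surjectivity theorem holds without any restriction on the domain. We assume that θ is continuous, bounded on bounded sets, and subject to a lower growth bound. Both properties hold exactly when, on every plane, θ is the line integral of a subharmonic function, up to a term that merely shifts the operators by a continuous map. In $\mathbb R^n$ the solutions are, up to such a term, the line integrals of symmetric matrix fields of nonpositive linearized curvature, possibly singular. As an application we characterize the continuous, position dependent moduli of strong monotonicity, bounded on bounded sets, that can always be preserved by a maximal monotone extension.

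*2020 Mathematics Subject Classification:* 47H05, 47H04, 31B05, 53C23.

*Key words and phrases:* θ-monotone operator, Locally monotone operator, Minty's theorem, Subharmonic function, Saint-Venant operator.

## 1. INTRODUCTION

Monotone operators on a Hilbert space owe much of their usefulness to two facts. Monotonicity on a convex domain can be checked locally, and, by Minty's theorem [12], $T+\lambda I$ is surjective whenever $T$ is maximal monotone and $\lambda>0$. László [11] unified many variants of monotonicity through the notion of a θ-monotone operator. He gave a condition on θ, the (m) property, under which the first fact persists. Building on [8], he also proved a Minty type theorem in $\mathbb R^n$ for operators defined on the whole space. This restriction on the domain excludes operators that carry constraints.

In the present paper we ask for which θ both facts survive in full. To our knowledge this question has not been considered. The answer turns out to be a curvature condition.

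Throughout, $H$ is a real Hilbert space with $\dim H\ge2$, and $\theta:H\times H\to\mathbb R$ is **continuous and symmetric**. We call $q(x,y)=\theta(x,y)\|x-y\|$ the *kernel* of θ. An operator $T:H\to2^H$ with graph $G(T)$ is *θ-monotone* if

$$\langle u-v,x-y\rangle\ge q(x,y)\quad\text{for all }(x,u),(y,v)\in G(T).\tag{1}$$

It is *maximal θ-monotone* if it has no proper θ-monotone extension. It is *locally θ-monotone* if each point of its domain has a neighborhood on which (1) holds.

**Definition 1.1.** Let $c\ge0$. We say that θ has the *local-to-global property* if every locally θ-monotone operator with a convex (not necessarily open) domain is θ-monotone. We say that θ has the *Minty property* $(M_c)$ if $T+\lambda I$ is surjective for every maximal θ-monotone $T$ and every $\lambda>c$.

When discussing $(M_c)$ we assume one of the following conditions.

- **(A1)** $\dim H<\infty$ and $\liminf_{\|x\|\to\infty}\theta(x,y)/\|x\|\ge-c$ for every $y$.
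- **(A2)** θ is bounded on bounded sets and $\theta(x,y)\ge-c\|x-y\|$ for all $x,y$.

The question has some obvious solutions. For a continuous map $F$ put

$$q^F(x,y)=\langle F(x)-F(y),x-y\rangle,\qquad\theta^F(x,y)=q^F(x,y)/\|x-y\|,$$

with $\theta^F(x,x)=0$. We call such functions and kernels *exact*. An operator $T$ is $\theta^F$-monotone precisely when $T-F$ is monotone, so exact functions give nothing new.

Our main result, Theorem 6.2, finds all the solutions. Under (A1) or (A2), θ has both properties of Definition 1.1 if and only if on every affine plane

$$\theta(x,y)=\theta^F(x,y)+\int_{[x,y]}\varphi\,ds,\qquad F\text{ continuous},\quad\varphi\text{ subharmonic}.\tag{2}$$

Here $F$ and φ depend on the plane, and subharmonic functions are never identically $-\infty$. In $\mathbb R^n$ there is also a global formula, in which φ is replaced by a symmetric matrix field $E$ such that

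$$W_E(a,b):=\partial_a^2\langle Eb,b\rangle+\partial_b^2\langle Ea,a\rangle-2\partial_a\partial_b\langle Ea,b\rangle\tag{3}$$

is a nonnegative measure for all $a,b\in\mathbb R^n$. No differentiability of θ is assumed, and the existence of $E$ is part of the conclusion.

The expression (3) is the Saint-Venant operator of linear elasticity. For smooth $E$ and orthonormal $a,b$, the metric $I+2\varepsilon E$ has sectional curvature $-\varepsilon W_E(a,b)+O(\varepsilon^2)$. Our result may thus be read as an infinitesimal counterpart of two geometric theorems, although neither is used. One is Kirszbraun's theorem for targets of nonpositive curvature, due to Lang and Schroeder [10]. The other is Reshetnyak's description of singular surfaces by differences of subharmonic functions [14]. An infinitesimal Kirszbraun theory on the hyperbolic plane was developed by Danciger, Guéritaud and Kassel [2]. On finite sets, the system (1) appears in the work of Rote, Santos and Streinu [15].

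The plan is the following. In Section 2 we derive two necessary conditions on θ. Section 3 relates them to (3) for smooth fields. In Section 4 we show that singular fields, suitably normalized, still have continuous line integrals. In Section 5 we solve the two necessary conditions. In Section 6 we prove their sufficiency and give applications and examples. We close with some limitations of the results.

## 2. TWO NECESSARY CONDITIONS

In this section we show that the two properties force an inequality on triangles and an identity on segments. Recall that every θ-monotone operator has a maximal θ-monotone extension. Moreover, a pair that satisfies (1) against the whole graph of a maximal θ-monotone operator belongs to that graph [11, Propositions 3.2 and 3.4].

Let $x_1,\dots,x_k\in H$, let $t_i\ge0$ with $\sum t_i=1$, and put $z=\sum t_ix_i$. For arbitrary $u_i\in H$,

$$\sum_it_i\langle u_i,x_i-z\rangle=\sum_{i<j}t_it_j\langle u_i-u_j,x_i-x_j\rangle.\tag{4}$$

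The *defect* of $q$ at this configuration is

$$\operatorname{Def}(q)=\sum_{i<j}t_it_j\,q(x_i,x_j)-\sum_it_i\,q(x_i,z).$$

**Definition 2.1.** We say that θ, or $q$, satisfies the *three point inequality* if $\operatorname{Def}(q)\ge0$ whenever $k=3$. We call θ *additive* if $\theta(x,y)=\theta(x,z)+\theta(z,y)$ for all $x,y$ and all $z\in[x,y]$.

We shall also use a stronger inequality. Put $\Gamma_z(x,y)=q(x,y)-q(x,z)-q(y,z)$. For compactly supported probability measures $\alpha,\beta$ with a common barycenter $z$, consider

$$\iint\Gamma_z(x,y)\,d\alpha(x)\,d\beta(y)\ge0.\tag{5}$$

When $\alpha=\beta=\sum t_i\delta_{x_i}$, the left side is $2\operatorname{Def}(q)$. For the kernel $q^F$ we have

$$\Gamma_z(x,y)=-\langle F(x)-F(z),y-z\rangle-\langle F(y)-F(z),x-z\rangle.\tag{6}$$

Hence adding an exact kernel to $q$ changes neither the left side of (5) nor the defect. Exact functions are also additive.

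The first condition comes from surjectivity.

**Proposition 2.2.** *Assume (A1) or (A2). If θ has the property $(M_c)$, then it satisfies the three point inequality.*

*Proof.* By continuity we may take $x_1,x_2,x_3$ affinely independent. There are $u_1,u_2,u_3$ with $\langle u_i-u_j,x_i-x_j\rangle=q(x_i,x_j)$ for all $i,j$: take $u_1=0$, take for $u_2$ a suitable multiple of $x_2-x_1$, and solve two independent linear equations for $u_3$. Let $T$ be a maximal θ-monotone operator containing the pairs $(x_i,u_i)$.

For $\lambda>c$ there is $y_\lambda$ with $\lambda(z-y_\lambda)\in Ty_\lambda$. Apply (1) to this pair and to $(x_i,u_i)$, multiply by $t_i$, and add. By (4), with $\bar u=\sum t_iu_i$,

$$\lambda\|y_\lambda-z\|^2+\langle\bar u,y_\lambda-z\rangle+\sum_it_iq(y_\lambda,x_i)\le\sum_{i<j}t_it_jq(x_i,x_j).$$

Under either assumption there is a constant $C$ with $q(y,x_i)\ge-(c+1)\|y-z\|^2-C$ for all $y$ and $i$. Hence $y_\lambda\to z$ as $\lambda\to\infty$. Dropping the first term and passing to the limit gives $\operatorname{Def}(q)\ge0$. ■

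The second condition is the equality case of the (m) property of [11], which requires $\theta(x,z)+\theta(z,y)\ge\theta(x,y)$ for $z$ strictly between $x$ and $y$.

**Proposition 2.3.** *Let θ satisfy the three point inequality. Then θ has the local-to-global property if and only if it is additive.*

*Proof.* The (m) property implies the local-to-global property by [11, Theorem 4.5], so additivity is sufficient.

For the converse, take $t_3=0$ in the three point inequality. With continuity, this gives

$$\theta(x,y)\ge\theta(x,z)+\theta(z,y)\quad\text{for }z\in[x,y].\tag{7}$$

In particular $\theta(z,z)\le0$. Suppose that $\theta(z,z)<0$. Then $\theta\le-\delta<0$ on $S\times S$ for a short segment $S$ through $z$. The operator $x\mapsto-Nx$ with domain $S$ satisfies (1) on all sets of diameter at most $\delta/N$, but not on $S$ if $N$ is large. This contradiction shows that $\theta(z,z)=0$.

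Now let $z$ lie strictly between $x$ and $y$, let $\tau=(y-x)/\|y-x\|$, and let $\eta>0$. Define $T$ on $[x,y]$ by

$$Tw=-\theta(w,z)\tau\ \text{ for }w\in[x,z],\qquad Tw=(\theta(z,w)+\eta)\tau\ \text{ for }w\in(z,y].$$

By (7), inequality (1) holds on each of the two pieces. It also holds for points on opposite sides of $z$ and close to $z$, because $\eta>0$ and θ is continuous with $\theta(z,z)=0$. Thus $T$ is locally θ-monotone, hence θ-monotone. At $x$ and $y$ this means $\theta(x,z)+\theta(z,y)+\eta\ge\theta(x,y)$. Let $\eta\downarrow0$. ■

**Remark 2.4.** Barycentric inequalities have been used in extension problems at least since Minty [13]. The inequality $\operatorname{Def}(q)\ge0$ is a linearized form of a variance inequality for spaces of nonpositive curvature (compare [16]).

## 3. SMOOTH MATRIX FIELDS

In this section we compute the defect of a line integral. For a continuous field $E$ of symmetric matrices on $\mathbb R^n$ put

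$$\theta_E(x,y)=\int_{[x,y]}\langle E\tau,\tau\rangle\,ds,\qquad\tau=\frac{y-x}{\|y-x\|},$$

and $\theta_E(x,x)=0$. This function is continuous, symmetric and additive. Its kernel is

$$q_E(x,y)=\int_0^1\langle E(x+t(y-x))(y-x),y-x\rangle\,dt.$$

The expression $W_E(a,b)$ is symmetric in $a,b$, quadratic in each of them, and unchanged when $b$ is replaced by $b+ta$. If $f,g$ is an orthonormal pair parallel to a plane $P$, it follows that $W_P:=W_E(f,g)$ does not depend on the choice of the pair. Moreover $W_E(a,b)=\|a\wedge b\|^2W_P$ for $a,b$ parallel to $P$, where $\|a\wedge b\|^2=\|a\|^2\|b\|^2-\langle a,b\rangle^2$. We write $W_E\ge0$ if $W_E(a,b)\ge0$ for all $a,b$.

The next lemma is a version of the Cesàro–Volterra formula [1] with a remainder.

**Lemma 3.1.** *Let $E$ be smooth. There are maps $F_z$, with $F_z(x)$ continuous in $(z,x)$, such that $q_E=q^{F_z}+J_z$, where*

$$J_z(x,y)=\iint_{\substack{s,t\ge0\\ s+t\le1}}(1-s-t)\,W_E(x-z,y-z)\big(z+s(x-z)+t(y-z)\big)\,ds\,dt.$$

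*Proof.* We treat $z=0$; the general case follows by translation. Define $F_0$ by

$$\langle F_0(x),v\rangle=\int_0^1\Big[2\langle E(sx)x,v\rangle-(1-s)\langle(\partial_vE)(sx)x,x\rangle\Big]ds-\langle E(0)x,v\rangle.$$

Fix $x,y$. Let $f,g,h$ be the functions $\langle Ex,x\rangle$, $\langle Ey,y\rangle$, $\langle Ex,y\rangle$ evaluated at $sx+ty$. The integrand of $J_0$ is $(1-s-t)(f_{tt}+g_{ss}-2h_{st})$. Integration by parts gives

$$\begin{aligned}
\iint(1-s-t)f_{tt}&=\int_0^1\big[f(s,1-s)-f(s,0)-(1-s)f_t(s,0)\big]ds,\\
\iint(1-s-t)g_{ss}&=\int_0^1\big[g(s,1-s)-g(0,s)-(1-s)g_s(0,s)\big]ds,\\
\iint(1-s-t)h_{st}&=h(0,0)+\int_0^1\big[h(s,1-s)-h(s,0)-h(0,s)\big]ds,
\end{aligned}$$

where subscripts denote partial derivatives in the first ($s$) and second ($t$) argument. The terms evaluated at $(s,1-s)$ combine to $q_E(x,y)$.

One more integration by parts shows that $\langle F_0(x),x\rangle=\int_0^1f(s,0)\,ds$. Therefore

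$$\langle F_0(x),x-y\rangle=h(0,0)+\int_0^1\big[f(s,0)+(1-s)f_t(s,0)-2h(s,0)\big]ds,$$

and symmetrically for $\langle F_0(y),y-x\rangle$. So the remaining terms combine to $-q^{F_0}(x,y)$. ■

We record three consequences.

**Corollary 3.2.** *Let $E$ be smooth.*

*(a) If $W_E\ge0$, then $q_E$ satisfies (5).*

*(b) If $W_E=0$, then $\theta_E$ is exact.*

*(c) Let $x_1,x_2,x_3$ span a triangle Ω of area $|\Omega|>0$ in a plane $P$, and let $t_1,t_2,t_3>0$ sum to $1$. Then*

$$\operatorname{Def}(q_E)=2t_1t_2t_3\,|\Omega|\int_\Omega\Lambda\,W_P\,dA.\tag{8}$$

*Here Λ equals $1$ at $z=\sum t_ix_i$, vanishes on $\partial\Omega$, and is affine on each triangle $zx_ix_j$.*

*Proof.* Since $J_z(x,z)=0$, the left side of (5) for $q_E$ equals $\iint J_z\,d\alpha\,d\beta$. This gives (a), and (b) is immediate. In (c) we get $\operatorname{Def}(q_E)=\sum_{i<j}t_it_jJ_z(x_i,x_j)$. If $k$ is the third index, then $\|(x_i-z)\wedge(x_j-z)\|=2t_k|\Omega|$. A change of variables shows that $J_z(x_i,x_j)$ is $2t_k|\Omega|$ times the integral of $\Lambda W_P$ over the triangle $zx_ix_j$. ■

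## 4. ADMISSIBLE FIELDS

In this section $E$ may be a symmetric matrix of distributions on $\mathbb R^n$. Such a field cannot in general be integrated along a segment. We show that the sign of $W_E$, together with a normalization, makes the integrals finite and continuous.

For every orthonormal basis $f_1,\dots,f_n$, formula (3) gives

$$\sum_jW_E(v,f_j)=\Delta\langle Ev,v\rangle+\partial_v\langle\nabla\operatorname{tr}E-2\operatorname{div}E,v\rangle.\tag{9}$$

**Definition 4.1.** We call $E$ *admissible* if $W_E\ge0$ and $2\operatorname{div}E=\nabla\operatorname{tr}E$. In this case (9) shows that $\langle Ev,v\rangle$ is represented by a unique subharmonic function $E_v$. We put

$$\theta_E(x,y)=\int_{[x,y]}E_\tau\,ds,\qquad\tau=\frac{y-x}{\|y-x\|},\qquad\theta_E(x,x)=0.$$

The normalization is the linearized condition for harmonic coordinates (compare [4]). For $n=2$ we have $W_{\varphi I}(e_1,e_2)=\Delta\varphi$. Thus $\varphi I$ is admissible for every subharmonic φ, and $\theta_{\varphi I}(x,y)=\int_{[x,y]}\varphi\,ds$.

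Put $S_E=\sum_{i,j}W_E(f_i,f_j)$, which does not depend on the orthonormal basis. If $W_E\ge0$, then $W_E(a,b)\le\|a\|^2\|b\|^2S_E$. We write $B(w,r)$ for closed balls and $B_r=B(0,r)$.

The key estimate bounds the curvature on a single plane by the total curvature nearby.

**Lemma 4.2.** *Let $E$ be smooth with $W_E\ge0$, and let $R\ge1$. There is $C=C(n,R)$ such that, for every plane $P$,*

$$\int_{P\cap B_R}W_P\,dA\le C\int_{B_{16R}}S_E\,dx.$$

*Proof.* Denote the last integral by $M$. Below, $C$ denotes constants depending only on $n$ and $R$.

Let $p(x,y)$ be the mean of $J_z(x,y)$ over $z\in B_1$. Then $p\ge0$, and by Lemma 3.1 the kernel $q_E-p$ is exact. Hence $p$ satisfies (5) and has the same defects as $q_E$. Moreover,

$$\int_{B_{16R}}\int_{B_{16R}}p(x,y)\,dx\,dy\le CM.\tag{10}$$

Indeed, the integrand of $J_z(x,y)$ is at most $C\,S_E((1-s-t)z+sx+ty)$. One of the three coefficients is at least $1/3$, and we integrate first in the corresponding variable.

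Next we turn (10) into a pointwise bound. Let $\sigma_{w,r}$ be the uniform probability measure on $B(w,r)$, and let $x,y\in B_{5R}$. Inequality (5) with $\alpha=\beta=\sigma_{x,11R}$, together with (10), gives $\int p(x,\cdot)\,d\sigma_{x,11R}\le CM$. Since $B(y,1)\subseteq B(x,11R)$ and $p\ge0$, we get

$$\int p(x,\cdot)\,d\sigma_{y,1}\le CM.$$

Now apply (5) with $\alpha=\frac12(\delta_x+\sigma_{2y-x,1})$ and $\beta=\sigma_{y,1}$, both of barycenter $y$. Dropping nonnegative terms on the smaller side, we obtain

$$p(x,y)\le\int p(x,\cdot)\,d\sigma_{y,1}+\iint p\;d\sigma_{2y-x,1}\,d\sigma_{y,1}\le CM.$$

Finally, suppose that $P$ meets $B_R$, and let $z$ be its point nearest to the origin. Take an equilateral triangle in $P$ with center $z$ and inradius $2R$. It lies in $B_{5R}$, so its defect with weights $1/3$ is at most $CM$. Since $\Lambda\ge1/2$ on $P\cap B_R$, the claim follows from (8). ■

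Fix a smooth radial probability density $\rho_1$ supported in $B_1$, and put $\rho_\varepsilon(x)=\varepsilon^{-n}\rho_1(x/\varepsilon)$. We come to the main result of the section.

**Theorem 4.3.** *If $E$ is admissible, then $\theta_E$ is finite, continuous, symmetric and additive. For every $R\ge1$ there is $C=C(E,R)$ such that*

$$0\le\theta_{E*\rho_\varepsilon}-\theta_E\le C\varepsilon\quad\text{on }B_R\times B_R,\qquad0<\varepsilon\le1.$$

*Proof.* It suffices to prove the estimate. Let $\ell\subseteq B_R$ be a segment with unit direction τ, and complete $f_1=\tau$ to an orthonormal basis. By (9), the Riesz measure of $E_\tau$ is

$$\nu=\Delta E_\tau=\sum_{j\ge2}W_E(\tau,f_j).$$

For $0<r\le1$ let $N_r$ be the open $r$-neighborhood of $\ell$. For each $j\ge2$, the set $N_r$ is covered by planes parallel to τ and $f_j$ whose offsets fill an $(n-2)$-dimensional ball of radius $r$. Apply Lemma 4.2, with radius $R+1$, to $E*\rho_\delta$ on these planes, integrate over the offsets, and let $\delta\downarrow0$. Since $S_E$ is a locally finite measure and $N_r$ is open, we obtain

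$$\nu(N_r)\le Cr^{n-2},$$

with $C$ independent of $\ell$ and $r$.

The mean of $E_\tau$ over $\partial B(w,r)$ exceeds $E_\tau(w)$ by $\kappa_n\int_0^r\nu(B(w,t))\,t^{1-n}dt$, where $\kappa_n$ depends only on $n$. This is Jensen's formula (see [6]). The boundary spheres do not affect this integral, so we may use open balls $B^\circ$. Hence

$$0\le(E_\tau*\rho_\varepsilon)(w)-E_\tau(w)\le\kappa_n\int_0^\varepsilon\nu(B^\circ(w,r))\,r^{1-n}\,dr.$$

By Fubini's theorem, $\int_\ell\nu(B^\circ(w,r))\,ds(w)\le2r\,\nu(N_r)\le2Cr^{n-1}$. Integrating the previous inequality over $\ell$ completes the proof. ■

For a test function ρ define $(\theta*\rho)(x,y)=\int\rho(a)\,\theta(x-a,y-a)\,da$. Then $\theta^F*\rho=\theta^{F*\rho}$. Also $\theta_E*\rho=\theta_{E*\rho}$ for continuous $E$, and by Theorem 4.3 for admissible $E$.

## 5. THE STRUCTURE OF θ

In this section we find all additive functions on $\mathbb R^n$ that satisfy the three point inequality. The first lemma explains why quadratic forms appear.

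**Lemma 5.1.** *Let $Q:\mathbb R^n\to\mathbb R$ be continuous, with $Q(tv)=t^2Q(v)$ for all real $t$. If the kernel $Q(x-y)$ satisfies the three point inequality, then $Q$ is a quadratic form.*

*Proof.* Take the points $v,-v,w$ with weights $\frac{1-s}2,\frac{1-s}2,s$, where $0<s<1$. The inequality becomes

$$Q(w+v)+Q(w-v)-2Q(v)-2(1-s)Q(w)\ge\frac{Q(v+sw)+Q(v-sw)-2Q(v)}s.$$

Let $t_k$ minimize $Q(v+tw)+kt^2$ over $[-1,1]$, so that $t_k\to0$. With $v+t_kw$ in place of $v$ and $k$ large, the right side is at least $-2ks$ for small $s$. Letting $s\downarrow0$ and then $k\to\infty$, we get

$$Q(w+v)+Q(w-v)\ge2Q(v)+2Q(w).$$

Applying this to $w+v$ and $w-v$ gives the opposite inequality. A continuous solution of the parallelogram law is a quadratic form, by the argument of Jordan and von Neumann [9]. ■

The next result recovers a matrix field from θ.

**Proposition 5.2.** *Let θ be additive on $\mathbb R^n$ and satisfy the three point inequality. There is a symmetric matrix $E$ of distributions with $W_E\ge0$ such that $\theta*\rho=\theta_{E*\rho}$ for every test function $\rho\ge0$.*

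*Proof.* Fix $\rho\ge0$. The function $\theta*\rho$ is again additive and satisfies the three point inequality. Put

$$\Theta(x,v)=(\theta*\rho)(x,x+v)=\int\rho(x-b)\,\theta(b,b+v)\,db.$$

This is smooth in $x$, its $x$-derivatives are jointly continuous, and $\Theta(x,0)=0$. Additivity gives $\Theta(x,sv)=\Theta(x,(s+t)v)-\Theta(x+sv,tv)$ for $s,t\ge0$. Integrating in $t$, we find

$$\Theta(x,sv)=\int_s^{s+1}\Theta(x,tv)\,dt-\int_0^1\Theta(x+sv,tv)\,dt.$$

Thus $s\mapsto\Theta(x,sv)$ is of class $C^1$ on $[0,\infty)$. Its derivative at $0$ is

$$L(x,v)=\Theta(x,v)-\int_0^1(\partial_v\Theta)(x,tv)\,dt,$$

where $\partial_v$ acts on the first argument. By additivity, its derivative at $s$ is $L(x+sv,v)$.

Put $Q(x,v)=\|v\|L(x,v)$. This function is continuous and positively homogeneous of degree two in $v$. The kernel of $\theta*\rho$ is

$$q_\rho(x,y)=\int_0^1Q(x+s(y-x),y-x)\,ds.$$

Consequently $\varepsilon^{-2}q_\rho(x+\varepsilon a,x+\varepsilon b)\to Q(x,b-a)$ as $\varepsilon\downarrow0$. Symmetry and the three point inequality pass to this limit. By Lemma 5.1, $Q(x,\cdot)$ is a quadratic form.

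The formula for $L$ says that $Q(\cdot,v)=Q_v*\rho$, where the distribution

$$Q_v=\|v\|\Big(\theta(\cdot,\cdot+v)-\partial_v\int_0^1\theta(\cdot,\cdot+tv)\,dt\Big)$$

does not depend on ρ. Define $E_{ij}=\frac14(Q_{e_i+e_j}-Q_{e_i-e_j})$. By polarization, $E*\rho$ is the symmetric matrix of the form $Q(x,\cdot)$, so $\theta*\rho=\theta_{E*\rho}$. Formula (8), applied to small triangles, gives $W_{E*\rho}\ge0$. Since $\rho\ge0$ was arbitrary, $E$ is symmetric and $W_E\ge0$. ■

We also need to pass to limits of exact functions.

**Lemma 5.3.** *A locally uniform limit of exact functions on $\mathbb R^n$ is exact.*

*Proof.* Adding a constant and a skew linear map to $F$ does not change $q^F$. So we may arrange that $F(0)=0$ and that the matrix $\langle F(e_i),e_j\rangle$ is symmetric. By (6),

$$2\langle F(e_i),e_j\rangle=-\Gamma_0(e_i,e_j),\qquad\langle F(x),e_i\rangle=-\Gamma_0(x,e_i)-\langle F(e_i),x\rangle.$$

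Hence the normalized maps converge locally uniformly whenever their kernels do. ■

We can now state the structure theorem, which involves no growth assumption.

**Theorem 5.4.** *For a continuous symmetric function θ on $\mathbb R^n\times\mathbb R^n$, $n\ge2$, the following are equivalent.*

*(a) θ is additive and satisfies the three point inequality.*

*(b) $\theta=\theta^F+\theta_E$, with $F$ continuous and $E$ admissible.*

*In this case $q$ satisfies (5), $W_E$ is determined by θ, and θ is exact if and only if $W_E=0$. For $n=2$ one can take $E=\varphi I$ with φ subharmonic.*

*Proof.* Assume (b). By Theorem 4.3, θ is additive and is the locally uniform limit of $\theta^F+\theta_{E*\rho_\varepsilon}$. Corollary 3.2(a) then gives (5), and hence (a). Formula (8), applied to $\theta*\rho_\varepsilon$, shows that θ determines $W_E$. In particular $W_E=0$ if θ is exact. The converse follows from Corollary 3.2(b) and Lemma 5.3.

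Assume (a), and let $E_0$ be given by Proposition 5.2. Poisson's equation is solvable in distributions on $\mathbb R^n$ for every right side [7, Section 4.4]. Choose a vector distribution $U$ with $\Delta U=2\operatorname{div}E_0-\nabla\operatorname{tr}E_0$, and put

$$E=E_0-\tfrac12(DU+DU^{\mathsf T}).$$

The operator $2\operatorname{div}-\nabla\operatorname{tr}$ sends $\frac12(DU+DU^{\mathsf T})$ to $\Delta U$, and (3) sends it to $0$. So $E$ is admissible and $W_E=W_{E_0}$. For $n=2$ we may instead solve $\Delta\varphi=W_{E_0}(e_1,e_2)$ and put $E=\varphi I$, with the same conclusion.

By Theorem 4.3, $\theta-\theta_E$ is continuous. Its mollifications $(\theta-\theta_E)*\rho_\varepsilon=\theta_{(E_0-E)*\rho_\varepsilon}$ are exact by Corollary 3.2(b). By Lemma 5.3, $\theta-\theta_E$ is exact. ■

## 6. SURJECTIVITY RESULTS AND APPLICATIONS

In this section we return to the Hilbert space $H$ and show that the conditions of Section 2 are sufficient. In infinite dimensions the difficulty is that $q(\cdot,y)$ need not be weakly lower semicontinuous. Inequality (5) will replace this property.

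**Theorem 6.1.** *Assume (A1) or (A2). If θ is additive and satisfies the three point inequality, then it has the property $(M_c)$.*

*Proof.* By Theorem 5.4, applied to finite dimensional subspaces, (5) holds for all finitely supported measures.

Let $T$ be maximal θ-monotone and $\lambda>c$. Its graph is nonempty. Since $T-w$ is maximal θ-monotone for every $w\in H$, it suffices to solve $0\in Tx+\lambda x$. For $(y,v)\in G(T)$ put

$$K(y,v)=\{x\in H:\langle-\lambda x-v,x-y\rangle\ge q(x,y)\}.$$

These sets are closed. They are bounded because $\lambda>c$. By maximality, a common point of all of them is a solution.

*Step 1: finite intersections.* We use the Knaster–Kuratowski–Mazurkiewicz lemma, as is customary for extension theorems of the type of [3, 13]. Let $(y_i,v_i)\in G(T)$ for $i=1,\dots,k$. For $t$ in the standard simplex put $x=\sum t_iy_i$. By (4), (1) and (5),

$$\sum_it_i\big[\langle-\lambda x-v_i,x-y_i\rangle-q(x,y_i)\big]=\sum_{i<j}t_it_j\langle v_i-v_j,y_i-y_j\rangle-\sum_it_iq(y_i,x)\ge0.$$

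So $x\in K(y_i,v_i)$ for some $i$ with $t_i>0$. By the lemma, the sets $K(y_i,v_i)$ have a common point. Under (A1) they are compact, and the proof is complete. From now on assume (A2).

*Step 2: a weak limit.* Consider the finite subsets $A$ of $G(T)$ that contain one fixed pair, and choose $x_A\in\bigcap_{(y,v)\in A}K(y,v)$. This net is bounded. We take all limits along an ultrafilter containing every set $\{A:A\supseteq A_0\}$. Let $z$ be the weak limit of $x_A$, and put

$$r=\lim\|x_A-z\|,\qquad h(y)=\lim\Gamma_z(x_A,y).$$

By (A2), $h$ is bounded on bounded sets.

*Step 3: an affine minorant of $h$.* Call a function $g:H\to\mathbb R$ *centered* if it is bounded on bounded sets and $\int g\,d\alpha\ge0$ for every finitely supported probability measure α with barycenter $z$.

We claim that a centered $g$ satisfies $g\ge\langle p,\cdot-z\rangle$ for some $p\in H$. Let $\bar g(x)$ be the infimum of $\int g\,d\alpha$ over finitely supported probability measures with barycenter $x$. Then $\bar g$ is convex, $\bar g\le g$, and $\bar g(z)\ge0$. It is finite, since $\bar g(x)+g(2z-x)\ge0$. Being bounded above on balls, it is continuous and has a subgradient $p$ at $z$. This proves the claim.

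Let β be a finitely supported probability measure with barycenter $z$. By (5), the function $g=\int\Gamma_z(\cdot,y)\,d\beta(y)$ is centered. The claim and the weak convergence of $x_A$ give $\int h\,d\beta=\lim g(x_A)\ge0$. Thus $h$ is itself centered, and $h\ge\langle p,\cdot-z\rangle$ for some $p\in H$.

*Step 4: strong convergence.* Let $(y,v)\in G(T)$. Eventually $x_A\in K(y,v)$, and then

$$\langle-\lambda x_A-v,x_A-y\rangle\ge q(z,y)+\Gamma_z(x_A,y)-c\|x_A-z\|^2.$$

The left side tends to $\langle-\lambda z-v,z-y\rangle-\lambda r^2$. By Step 3,

$$\langle p-\lambda z-v,z-y\rangle\ge q(z,y)+(\lambda-c)r^2.\tag{11}$$

By maximality, $(z,p-\lambda z)\in G(T)$. Taking this pair as $(y,v)$ in (11) gives $r=0$. Hence $x_A\to z$ in norm, and $z$ lies in every $K(y,v)$. ■

We can now answer the question of the Introduction.

**Theorem 6.2.** *Let $H$ be a real Hilbert space with $\dim H\ge2$. Let θ be continuous and symmetric, and satisfy (A1) or (A2). The following are equivalent.*

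*(i) θ has the local-to-global property and the Minty property $(M_c)$.*

*(ii) For every affine plane $P\subseteq H$ there are a continuous map $F:P\to H$ and a subharmonic function φ on $P$ such that (2) holds for all $x,y\in P$.*

*If $H=\mathbb R^n$, these are also equivalent to:*

*(iii) $\theta=\theta^F+\theta_E$, with $F$ continuous and $E$ admissible.*

*Proof.* By Propositions 2.2 and 2.3 and Theorem 6.1, (i) holds if and only if θ is additive and satisfies the three point inequality. Both conditions involve only coplanar points. Theorem 5.4, applied on each plane, gives the equivalence with (ii). Applied on $\mathbb R^n$, it gives the equivalence with (iii). ■

**Remark 6.3.** Every admissible $E$ occurs in (iii). Take $F(x)=m(\|x\|)x$, where $m$ is continuous and $m(r)\ge\max_{B_r\times B_r}|\theta_E|$. For $\|x\|\ge2\|y\|+1$ we get $\theta^F(x,y)+\theta_E(x,y)\ge-\|F(y)\|$, so (A1) holds with $c=0$. In particular, on $\mathbb R^2$ the solutions, taken modulo exact functions, correspond bijectively to the nonnegative Radon measures $\Delta\varphi$.

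A strongly monotone operator has a maximal monotone extension with the same constant. The next result tells when the constant may depend on position.

**Corollary 6.4.** *Let $\varphi:H\to[0,\infty)$ be continuous and bounded on bounded sets. Consider the operators satisfying*

$$\langle u-v,x-y\rangle\ge\|x-y\|^2\int_0^1\varphi(x+t(y-x))\,dt\tag{12}$$

*for all pairs in their graph. Each of them has a maximal monotone extension satisfying (12) if and only if φ is subharmonic on every affine plane. If φ is bounded, this happens only when φ is constant.*

*Proof.* The function $\theta(x,y)=\int_{[x,y]}\varphi\,ds$ is continuous and additive, so it has the local-to-global property. It satisfies (A2) with $c=0$. The extension property says that every maximal θ-monotone operator is maximal monotone. By Minty's theorem this is $(M_0)$.

If φ is subharmonic on planes, Theorem 6.2 gives $(M_0)$. Conversely, suppose that (2) holds on a plane with a subharmonic function ψ. Mollifying and using (8), we get $\Delta\varphi=\Delta\psi\ge0$ on that plane. Finally, a subharmonic function bounded above on a plane is constant. ■

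Functions that are subharmonic on all planes are the 2-plurisubharmonic functions studied by Harvey and Lawson [5].

Our second application shows that a solution of slow growth is ordinary monotonicity in disguise.

**Corollary 6.5.** *Let $H=\mathbb R^n$ and $\max_{B_R\times B_R}|\theta|=o(R)$ as $R\to\infty$; for instance, let θ be bounded. Then θ has the local-to-global property and $(M_0)$ if and only if it is exact.*

*Proof.* Condition (A1) holds with $c=0$, so exact functions have both properties by Theorem 6.2. Conversely, write θ as in (iii). The function $\theta*\rho_\varepsilon$ has the same growth as θ. Hence its defect on equilateral triangles with a fixed center and inradius $R$ is $o(R^2)$. By (8), the integral of the nonnegative function $W_P$ of $E*\rho_\varepsilon$ over every plane $P$ vanishes. Thus $W_E=0$, and Theorem 5.4 applies. ■

We end the section with three examples. The first is a solution that is not exact, in any dimension.

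**Example 6.6.** Every operator on $H$ satisfying

$$\langle u-v,x-y\rangle\ge\|x\|^2\|y\|^2-\langle x,y\rangle^2$$

on its graph has a maximal monotone extension satisfying the same inequality.

Indeed, on each finite dimensional subspace the right side is $q_E$ for $E(x)=\|x\|^2I-xx^{\mathsf T}$, and $W_E(a,b)=6\|a\wedge b\|^2$. The corresponding θ is continuous and satisfies (A2) with $c=0$. So Corollary 3.2 and Theorem 6.1 apply. On finite planar sets this kernel is one of those used in [15] to realize the polytope of pointed pseudo-triangulations.

The second example has singular curvature, and shows that $o(R)$ cannot be replaced by $O(R)$ in Corollary 6.5.

**Example 6.7.** On $\mathbb R^2$ let $\theta(x,y)$ be the distance from the origin to the line through $x$ and $y$, multiplied by the angle between $x$ and $y$. Put $\theta(x,y)=0$ when $x,y$ are linearly dependent. Then $0\le\theta(x,y)\le\|x-y\|$, and θ has the local-to-global property and $(M_0)$, but it is not exact.

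Indeed, take $\varphi(x)=1+\log\|x\|$ and $F(x)=-x\log\|x\|$, with $F(0)=0$. Then the right side of (2) is

$$\int_{[x,y]}\Big(1-\frac{\langle w,\tau\rangle^2}{\|w\|^2}\Big)\,ds(w)=\theta(x,y),$$

and $\Delta\varphi=2\pi\delta_0$.

The last example shows that the hypothesis on the domain in [11, Theorem 6.3] cannot simply be omitted, even when θ has the (m) property.

**Example 6.8.** On $\mathbb R^2$ let $\theta(x,y)=|x_1-y_1|$. This function is continuous, nonnegative and additive, but it does not have the property $(M_0)$.

Indeed, its kernel is $Q(x-y)$ with $Q(v)=|v_1|\,\|v\|$, which is not a quadratic form. The assertion follows from Lemma 5.1 and Proposition 2.2.

## 7. CONCLUDING REMARKS AND COMMENTS

Continuity of θ was used throughout, whereas several results of [11] need only lower semicontinuity. We do not know the corresponding classification for lower semicontinuous θ.

In infinite dimensions our description is given plane by plane, and it relies on (A2). We have not obtained a global formula like (iii) there.

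Finally, additivity, the three point inequality and (5) can all be expressed through $q$ and the affine structure alone. It would be natural to look for a version of Theorem 6.2 in reflexive Banach spaces, with the duality map in place of the identity.
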